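# AN EXACT DEMAND CONDITION FOR AN EQUIVALENT CONVEX PROGRAM IN COMBINED TRIP GENERATION, TRIP DISTRIBUTION, MODAL SPLIT AND TRAFFIC ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safwat and Magnanti proved that a particular combined travel model is equivalent to a convex program and has unique equilibrium costs and trips. We characterize the demand functions for which such a theorem holds. Let demand $T(u)$ be positive and locally Lipschitz on an open box of origin-destination costs. Let link costs be separable, positive, continuous and nondecreasing, with $F/C(F)^\sigma$ strictly increasing. (The last requirement is void for $\sigma=0$, and $\sigma=1/4$ covers the standard quartic costs.) The equilibria on every such network, with fixed through traffic allowed, are the zeros of a nonnegative convex program that we construct if and only if
$$w^{\top}\nabla T(u)\,w\le\sigma\sum_k T_k(u)\,w_k^2/u_k\qquad\text{for all } w .$$
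The same inequality is necessary and sufficient for uniqueness of equilibrium costs on all these networks. It requires neither symmetry nor, when $\sigma>0$, monotonicity. When it fails, some network has a disconnected set of equilibria.

## 1. INTRODUCTION

A combined travel model predicts trip frequency, destination, mode and route together, so that the costs to which travellers respond are the costs that their choices produce. Such a model is most useful when its prediction is unique and solves a convex program. Research on these two properties has followed three lines.

The first line constructs convex programs for specific demand models. It begins with Beckmann et al. [1956] and continues with Evans [1976] and Florian and Nguyen [1978]. Safwat and Magnanti [1988] added trip generation. In their simultaneous transportation equilibrium model (STEM), destinations are chosen by a logit model with cost coefficient $\theta$, and origin $i$ generates $\alpha S_i+E_i$ trips, where $S_i$ measures accessibility. Their main theorem gives an equivalent convex program (ECP), existence and uniqueness when $\theta>0$ and $0<\alpha\le E_i$. Oppenheim [1995], Zhou et al. [2009], Kim et al. [2023] and Kubentayeva et al. [2023] treat richer choice structures. These convex programs rest on demand being the negative gradient of a convex function, hence both symmetric and monotone. The requirement is easily violated. Gasnikova et al. [2023] note that their reduction breaks down when cost coefficients differ, and Bar-Gera and Boyce [2006] solve a combined model with a nonexponential deterrence function as a nonconvex problem.

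The second line uses complementarity problems, variational inequalities and fixed points (Aashtiani and Magnanti [1981], Dafermos [1982], Fisk and Boyce [1983], Cantarella [1997], and recently Yao and Zhang [2026]). It dispenses with symmetry, and gap functions can turn its problems into convex programs (Hearn et al. [1984]). Its standard uniqueness theorems and convex reformulations still assume monotonicity.

The third line asks which hypotheses are necessary. In general equilibrium theory, an observation of Scarf shows that uniqueness for every production technology forces the weak axiom on demand (see Kehoe [1985]). A network with separable link costs is a very special technology, so that argument does not carry over. For networks, Milchtaich [2005] characterizes uniqueness with heterogeneous users by topology, and Harks [2026] relates monotonicity to uniqueness in atomic splittable games.

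Our goal is to replace the sufficient conditions of the first two lines by an exact condition on demand. We obtain the following results for positive, locally Lipschitz demand and separable link costs.

1. For each growth parameter $\sigma\ge0$ of the link costs, one inequality on demand gives an equivalent convex program and unique equilibrium costs. For $\sigma>0$ it admits demand that is neither symmetric nor monotone.
2. The inequality is necessary if networks may carry fixed through traffic. When it fails, an acyclic network with one additional origin-destination pair has a disconnected set of equilibria.
3. For STEM with general deterrence and trip generation functions, the inequality holds for all destination constants exactly when certain explicit intervals intersect.

For $\sigma=0$, the first result belongs to the known monotone theory. To our knowledge, the first result for $\sigma>0$ and the other two results are new. The main device is a change of variables, $(F,c)\mapsto(F/c^\sigma,c^{1+\sigma})$, under which the whole network remains monotone. It resembles the convexification of Banach lattices by powers (Lindenstrauss and Tzafriri [1979]). The demand term of our program is the function of Fitzpatrick [1988], used as in the self-dual variational principles of Ghoussoub [2009]. That the growth of link costs controls network behavior regardless of topology is familiar from Roughgarden [2003] and Englert et al. [2010].

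Section 2 describes the model. Section 3 gives the program and the main theorems, and Section 4 proves them. Section 5 recovers the theorem of Safwat and Magnanti and treats other special cases. Section 6 concludes.

## 2. A GENERAL SIMULTANEOUS EQUILIBRIUM MODEL

We use the following notation:

- $R$, a finite set of origin-destination (O-D) pairs $k=ij$;
- $D_i$, the set of destinations of origin $i$;
- $(N,A)$, a finite directed graph, with parallel links allowed, in which every O-D pair is joined by a path;
- $P_k$, the set of simple paths joining pair $k$;
- $H_p$, the flow on path $p$, and $F_a=\sum_{p\ni a}H_p$, the flow on link $a$;
- $C_a(F_a)$, the cost of link $a$;
- $u_k$, the least cost of a path in $P_k$.

A zone that is both an origin and a destination is represented by two nodes. Only the construction for Theorem 3.2 uses this convention.

### 2.1 DEMAND FUNCTIONS

Let $\Omega=\prod_{k\in R}\Omega_k$ be a product of nonempty open intervals in $(0,\infty)$, possibly the whole positive orthant. A *demand function* is a locally Lipschitz map $T:\Omega\to(0,\infty)^R$. For $\sigma\ge0$, we say that $T$ satisfies **condition $(D_\sigma)$** if, at every $u\in\Omega$ where $T$ is differentiable,
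$$w^{\top}\nabla T(u)\,w\;\le\;\sigma\sum_{k\in R}\frac{T_k(u)}{u_k}\,w_k^2\qquad\text{for all } w\in\mathbb R^R. \tag{2.1}$$
Condition $(D_0)$ is the usual monotonicity of demand. The condition weakens as $\sigma$ grows.

### 2.2 TRIP GENERATION AND TRIP DISTRIBUTION

Our main example is
$$T_{ij}(u)=g_i(L_i)\,\exp\big(A_j-f_{ij}(u_{ij})-L_i\big),\qquad L_i=\ln\sum_{j\in D_i}\exp\big(A_j-f_{ij}(u_{ij})\big). \tag{2.2}$$
Here $A_j$ is the attractiveness of destination $j$. The disutility $f_{ij}$ is continuously differentiable with $f_{ij}'>0$, and $e^{-f_{ij}}$ is the deterrence function. The trip generation function $g_i$ is positive, nondecreasing and locally Lipschitz on $\mathbb R$. STEM is the case
$$f_{ij}(u)=\theta u,\qquad g_i(L)=E_i+\alpha\max\{0,L\}. \tag{2.3}$$

### 2.3 MODAL SPLIT AND TRAFFIC ASSIGNMENT

As in STEM, a path represents a combination of modes and routes, its cost is the sum of its link costs, and each user takes a cheapest path.

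Let $\mathcal C_\sigma$ be the class of continuous nondecreasing functions $C:[0,\infty)\to(0,\infty)$ for which $F/C(F)^\sigma$ is strictly increasing. Thus $\mathcal C_0$ contains all positive, continuous, nondecreasing costs. For $\sigma>0$, the class contains every polynomial of degree at most $1/\sigma$ with nonnegative coefficients and a positive constant term. In particular, $\mathcal C_{1/4}$ contains the quartic Bureau of Public Roads (BPR) functions.

A *$\sigma$-network* is a network whose link costs lie in $\mathcal C_\sigma$. It may carry *through traffic*, that is, finitely many further O-D pairs with fixed positive demands. When working on a given network we append these pairs to $R$, with $\Omega_k=(0,\infty)$ and $T_k$ constant. This preserves $(D_\sigma)$.

### 2.4 THE EQUILIBRIUM PROBLEM

A path flow $H\ge0$, with link costs $c_a=C_a(F_a)$ and least path costs $u_k$, is an *equilibrium* if $u\in\Omega$ and, for all $k$ and all $p\in P_k$,
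$$\sum_{p'\in P_k}H_{p'}=T_k(u),\qquad H_p>0\ \Longrightarrow\ \sum_{a\in p}c_a=u_k . \tag{2.4}$$
Our statements therefore concern equilibria whose costs lie in the box on which demand is specified.

## 3. AN EQUIVALENT CONVEX PROGRAM

Fix $\sigma\ge0$ and a $\sigma$-network, and put $q=1+\sigma$.

The function $X_a(F)=F/C_a(F)^\sigma$ is an increasing homeomorphism of $[0,\infty)$ onto an interval $[0,\bar x_a)$, where $\bar x_a\le\infty$. Define $\hat C_a$ on this interval by $\hat C_a(X_a(F))=C_a(F)^q$. It is continuous and nondecreasing. Put
$$B_a(x)=\int_0^x\hat C_a(t)\,dt,\qquad B_a^*(y)=\sup_{0\le x<\bar x_a}\{xy-B_a(x)\}.$$
We transform demand in the same way. For $u\in\Omega$ let $z_k=u_k^q$ and $\hat T_k(z)=T_k(u)/u_k^\sigma$. The vectors $z$ form an open box $\hat\Omega$. Define
$$\Phi(s,z)=\sup_{v\in\hat\Omega}\big\{\hat T(v)\cdot(v-z)-s\cdot v\big\}. \tag{3.1}$$

Consider the following problem.

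**ECP($\sigma$):**
$$\text{Minimize}\quad Z=\sum_{a\in A}\big[B_a(x_a)+B_a^*(y_a)\big]+\Phi(s,z)$$
subject to
$$\sum_{p\in P_k}h_p=s_k\quad\text{for all }k,\qquad h\ge0, \tag{3.2}$$
$$\sum_{a\in p}m_{ap}=h_p\quad\text{for all }p,\qquad m\ge0, \tag{3.3}$$
$$\sum_{p\ni a}h_p^{\,q}/m_{ap}^{\,\sigma}\le x_a<\bar x_a\quad\text{for all }a, \tag{3.4}$$
$$z_k\le\Big(\sum_{a\in p}y_a^{1/q}\Big)^q\quad\text{for all }k\text{ and }p\in P_k, \tag{3.5}$$
$$y_a\ge\hat C_a(0)\quad\text{for all }a,\qquad z\in\hat\Omega. \tag{3.6}$$

In (3.4), $h^q/m^\sigma$ means $0$ if $h=0$, and $+\infty$ if $m=0<h$. When $\sigma=0$ we delete $m$ and (3.3), and replace (3.4) by $x_a=\sum_{p\ni a}h_p$.

This is a convex program. The function $h^q/m^\sigma$ is the perspective of $h^q$, and the right side of (3.5) is concave by the reverse Minkowski inequality. Each $B_a$ has a nondecreasing derivative, while $B_a^*$ and $\Phi$ are suprema of affine functions. The term $\Phi$ does not depend on the graph or on the link costs. For the model (2.2) it is a sum of one term for each origin.

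To an equilibrium we associate the point
$$h_p=\frac{H_p}{u_k^\sigma},\quad m_{ap}=\frac{h_pc_a}{u_k},\quad x_a=\frac{F_a}{c_a^\sigma},\quad s_k=\frac{T_k(u)}{u_k^\sigma},\quad y_a=c_a^q,\quad z_k=u_k^q, \tag{3.7}$$
where $p\in P_k$. On a used path, $m_{ap}/h_p$ is the share of the path cost incurred on link $a$.

**THEOREM 3.1 (EQUIVALENCY).** *Let $\sigma\ge0$ and let $T$ be a demand function. The following statements are equivalent.*

*(a) $T$ satisfies $(D_\sigma)$.*

*(b) On every $\sigma$-network, $Z\ge0$ on the feasible set of ECP($\sigma$), and (3.7) is a one-to-one correspondence between the equilibria and the feasible points with $Z=0$.*

*(c) On every $\sigma$-network, all equilibria have the same link costs, O-D costs and trips.*

*(d) On every $\sigma$-network, the set of equilibrium link flows is connected or empty.*

Under (a), whenever an equilibrium exists, the optimal solutions of ECP($\sigma$) are exactly the equilibria. Theorem 4.4 gives a condition for existence. The necessity of (a) holds in the following stronger form.

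**THEOREM 3.2 (NECESSITY).** *Let $C_0\in\mathcal C_\sigma$ be continuously differentiable on $(0,\infty)$, with*
$$\sup_{F>0}\,FC_0'(F)/C_0(F)=1/\sigma .$$
*Examples are $1+F^{1/\sigma}$ for $\sigma>0$, and $\exp F$ for $\sigma=0$, where $1/0=\infty$. Suppose that $T$ violates $(D_\sigma)$, and let $\eta>0$. Then there is an acyclic $\sigma$-network with these properties:*

*(i) each link cost is constant or has the form $bC_0(b'F)$ with $b,b'>0$;*

*(ii) the through traffic consists of one pair, with demand $\eta$;*

*(iii) there are two equilibria with different O-D costs and different trips, and the link flow of one of them is isolated among equilibrium link flows.*

A continuous image of a convex set is connected. On this network, therefore, no convex program in any variables has a solution set that maps continuously onto the equilibrium link flows.

## 4. DERIVATION OF RESULTS

We first establish two properties of the transformed demand and one property of the network. Together they give the sufficiency of $(D_\sigma)$. We then construct the network of Theorem 3.2.

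**PROPOSITION 4.1.** *If $T$ satisfies $(D_\sigma)$, then*
$$\big(\hat T(z)-\hat T(z')\big)\cdot(z-z')\le0\qquad\text{for all }z,z'\in\hat\Omega. \tag{4.1}$$

**PROOF:** The map $\hat T$ is locally Lipschitz, and it is differentiable at $z$ exactly when $T$ is differentiable at $u$. A direction $w$ at $u$ corresponds to the direction $\hat w_k=qu_k^\sigma w_k$ at $z$. By the chain rule,
$$\hat w^{\top}\nabla\hat T(z)\,\hat w=q\Big[w^{\top}\nabla T(u)\,w-\sigma\sum_k\frac{T_k(u)}{u_k}w_k^2\Big]\le0 .$$
By Rademacher's theorem this holds almost everywhere. Convolve $\hat T$ with a smooth probability density of small support. Near the segment $[z,z']$, the Jacobian of the convolution is an average of negative semidefinite matrices. Integration along the segment gives (4.1) for the convolution. Now let the support shrink to a point. $\square$

Call a convex function $\Phi:\mathbb R^R\times\hat\Omega\to(-\infty,\infty]$ a *demand term* if
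$$\Phi(s,z)\ge-s\cdot z,\quad\text{with equality if and only if }s=\hat T(z). \tag{4.2}$$
The next fact is due to Fitzpatrick [1988]. We include the short proof for our setting.

**PROPOSITION 4.2.** *If $T$ satisfies $(D_\sigma)$, the function (3.1) is a demand term.*

**PROOF:** We have
$$\Phi(s,z)+s\cdot z=\sup_{v\in\hat\Omega}\,(\hat T(v)-s)\cdot(v-z).$$
The choice $v=z$ shows that this is nonnegative. If $s=\hat T(z)$, it is zero by (4.1). Conversely, suppose that it is zero. Then $(\hat T(z+\varepsilon w)-s)\cdot w\le0$ for every $w$ and all small $\varepsilon>0$. Letting $\varepsilon\to0$ gives $s=\hat T(z)$. $\square$

**PROPOSITION 4.3.** *Let $(h,m,x,s)$ satisfy (3.2)-(3.4) and let $(y,z)$ satisfy (3.5)-(3.6). Put $c_a=y_a^{1/q}$ and $u_k=z_k^{1/q}$. Then*
$$x\cdot y\ge s\cdot z. \tag{4.3}$$
*Equality holds if and only if the left inequality in (3.4) is tight for every link, and every $p\in P_k$ with $h_p>0$ satisfies*
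$$\sum_{a\in p}c_a=u_k\qquad\text{and, if }\sigma>0,\qquad m_{ap}=h_pc_a/u_k\ \text{ for all }a\in p. \tag{4.4}$$

**PROOF:** Suppose that $\sigma>0$ and $h_p>0$. By (3.3) and (3.4), the numbers $m_{ap}/h_p$ for $a\in p$ are positive and sum to one. Jensen's inequality gives
$$\sum_{a\in p}y_a\frac{h_p^q}{m_{ap}^\sigma}=h_p\sum_{a\in p}\frac{m_{ap}}{h_p}\Big(\frac{h_pc_a}{m_{ap}}\Big)^q\ge h_p\Big(\sum_{a\in p}c_a\Big)^q .$$
Equality holds exactly when $m_{ap}$ is proportional to $c_a$ along $p$. Hence
$$x\cdot y\ \ge\ \sum_p\sum_{a\in p}y_a\frac{h_p^q}{m_{ap}^\sigma}\ \ge\ \sum_ph_p\Big(\sum_{a\in p}c_a\Big)^q\ \ge\ \sum_ks_kz_k ,$$
where the last step uses (3.5) and (3.2). Since $y>0$, the three inequalities are all tight exactly under the stated conditions. When $\sigma=0$, we have $x\cdot y=\sum_ph_p\sum_{a\in p}c_a$ identically, and only the last step is needed. $\square$

**THEOREM 4.4 (Equivalency, Uniqueness, and Existence).** *Let $T$ satisfy $(D_\sigma)$, fix a $\sigma$-network, and use any demand term $\Phi$ in ECP($\sigma$). Then $Z\ge0$ on the feasible set, and (3.7) is a bijection from the equilibria onto the feasible points with $Z=0$. All equilibria have the same link costs, O-D costs and trips, and the same flow on each link whose cost is strictly increasing.*

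*Let $u^M$ be the vector of least path costs when each link $a$ costs $C_a(M)$. An equilibrium exists if, for some $M>0$, the box $[u^0,u^M]$ lies in $\Omega$ and $\sum_kT_k\le M$ on that box.*

**PROOF:**

*Equivalency.* Write
$$Z=\sum_a\big[B_a(x_a)+B_a^*(y_a)-x_ay_a\big]+\big[x\cdot y-s\cdot z\big]+\big[\Phi(s,z)+s\cdot z\big]. \tag{4.5}$$
Every bracket is nonnegative, by the definition of $B_a^*$, by (4.3) and by (4.2). The bracket for link $a$ vanishes exactly when $x_a$ maximizes the concave function $xy_a-B_a(x)$. This means $y_a=\hat C_a(x_a)$ if $x_a>0$, and $y_a\le\hat C_a(0)$ if $x_a=0$. In view of (3.6), it means $y_a=\hat C_a(x_a)$ in both cases.

Let $H$ be an equilibrium and define a point by (3.7). Then $h_p^q/m_{ap}^\sigma=H_p/c_a^\sigma$, so the left side of (3.4) equals $x_a=X_a(F_a)<\bar x_a$. The remaining constraints and (4.4) follow from the definition of equilibrium. Also $y_a=\hat C_a(x_a)$ and $s=\hat T(z)$. Hence $Z=0$. The map (3.7) is injective because
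$$H_p=h_pz_k^{\sigma/q}. \tag{4.6}$$

Conversely, take a feasible point with $Z=0$. Define $c$ and $u$ as in Proposition 4.3, and define $H$ by (4.6). From $s=\hat T(z)$ we obtain $\sum_{p\in P_k}H_p=T_k(u)>0$. By (3.5) and (4.4), $u_k$ is the least path cost under $c$, and all used paths have this cost. The equality conditions of Proposition 4.3 also give $x_a=F_a/c_a^\sigma$.

It remains to show that $c_a=C_a(F_a)$. Let $\tilde F_a=X_a^{-1}(x_a)$. The equation $y_a=\hat C_a(x_a)$ says that $c_a=C_a(\tilde F_a)$. Therefore $\tilde F_a=x_ac_a^\sigma=F_a$. Thus $H$ is an equilibrium, and its image under (3.7) is the given point.

*Uniqueness.* Take the points (3.7) of two equilibria, and mark the second by primes. We have $x\cdot y=s\cdot z$ and $x'\cdot y'=s'\cdot z'$. Proposition 4.3 also applies to the mixed pairs, so $x\cdot y'\ge s\cdot z'$ and $x'\cdot y\ge s'\cdot z$. With (4.1), these relations give
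$$\sum_a(x_a-x_a')\big(\hat C_a(x_a)-\hat C_a(x_a')\big)\le(s-s')\cdot(z-z')\le0 .$$
Each term on the left is nonnegative, so each is zero, and $y=y'$. The link costs therefore agree. So do $u$, $T(u)$, and the flows on links with strictly increasing costs.

*Existence.* This is a standard fixed point argument; compare Aashtiani and Magnanti [1981]. On the compact convex set $\{H\ge0:\sum_pH_p\le M\}$, the least path costs $u(H)$ are continuous and lie in $[u^0,u^M]$. Assign to $H$ all path flows that have O-D totals $T(u(H))$ and use only paths that are cheapest under $H$. This correspondence maps the set into itself. It has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is an equilibrium. $\square$

We turn to necessity. The idea is to use a little through traffic to confine the O-D costs to a line along which (2.1) fails.

**PROOF OF THEOREM 3.2:**

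*Choice of a direction.* Let (2.1) fail at a point $u^*$ of differentiability, in a direction $w$. The failure is a strict inequality. After perturbing and scaling $w$, we may therefore assume that every $w_k$ is a nonzero integer. Put $t^*=T(u^*)$ and $\mu=w^{\top}\nabla T(u^*)w$. Choose $F_0>0$, with elasticity $e=F_0C_0'(F_0)/C_0(F_0)>0$, and $\varepsilon\in(0,1)$ so that
$$\mu>\frac{1}{e(1-\varepsilon)}\sum_k\frac{t_k^*w_k^2}{u_k^*}. \tag{4.7}$$
Fix $M>\max_ku_k^*$.

*The network.* For each $k=ij\in R$, join $i$ to $j$ by a path of $2|w_k|+1$ links through new nodes. Call it the *line* of $k$. Its links are alternately *spacers* and *segments*, beginning and ending with a spacer. Each spacer has constant cost $\varepsilon u_k^*/(|w_k|+1)$. Each segment $a$ has a *nominal cost* $c_a^*=(1-\varepsilon)u_k^*/|w_k|$ and a *sign* $\chi_a=\operatorname{sign}w_k$.

Add nodes $o_0,o_1,o_2$, with through demand $\eta$ from $o_0$ to $o_2$, and add the following links.

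- For each positive segment $a$, add a link from $o_0$ to its tail with constant cost $M$, and a link from its head to $o_1$ with constant cost $2M-c_a^*$. These two links and $a$ form the *detour* of $a$.
- For each negative segment, add a detour from $o_1$ to $o_2$ in the same way.
- Add one extra positive segment from $o_0$ to $o_1$, and one extra negative segment from $o_1$ to $o_2$. Each has nominal cost $3M$, lies on no line, and is its own detour.
- Add a *bypass* from $o_0$ to $o_2$ with constant cost $6M$.
- Add a *relief link* from $o_0$ to $o_1$ with constant cost $3M+\lambda_1$, where $\lambda_1>0$ is chosen below.

The graph is acyclic, as is seen from the order: origins, $o_0$, positive lines, $o_1$, negative lines, $o_2$, destinations.

Let there be $n_+$ positive and $n_-$ negative segments. For $0<\beta<\eta$, put $b_a^*=\beta/n_+$ on positive segments and $b_a^*=\beta/n_-$ on negative ones. Let $F_a^*=t_k^*+b_a^*$ if $a$ lies on the line of $k$, and $F_a^*=b_a^*$ if $a$ is an extra segment. Give segment $a$ the cost function
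$$C_a(F)=c_a^*\,\frac{C_0(F_0F/F_a^*)}{C_0(F_0)} .$$
Then $C_a(F_a^*)=c_a^*$ and $C_a'(F_a^*)=ec_a^*/F_a^*$. As $\beta\to0$, the sum of $1/C_a'(F_a^*)$ over all segments tends to the right side of (4.7). We fix $\beta$ so small that
$$\sum_{\text{segments }a}\frac1{C_a'(F_a^*)}<\mu. \tag{4.8}$$

*A scalar equation.* For $\lambda$ near $0$, let $u(\lambda)=u^*+\lambda w$. For each segment let $F_a(\lambda)$ be the unique solution near $F_a^*$ of
$$C_a(F)=c_a^*+\chi_a\lambda .$$
Put $b_a(\lambda)=F_a(\lambda)-T_k(u(\lambda))$ if $a$ lies on the line of $k$, and $b_a(\lambda)=F_a(\lambda)$ otherwise. Define
$$\Delta(\lambda)=\sum_{\chi_a=-1}b_a(\lambda)-\sum_{\chi_a=1}b_a(\lambda)=w\cdot T(u(\lambda))-\sum_a\chi_aF_a(\lambda). \tag{4.9}$$
Then $\Delta(0)=0$, and $\Delta'(0)>0$ by (4.8). Choose $\lambda_1>0$ so small that the following hold for $|\lambda|\le\lambda_1$:

- $u(\lambda)\in\Omega$, each $u_k(\lambda)<M$, and each $F_a(\lambda)$ is defined;
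- each $b_a(\lambda)>0$, and $\sum_{\chi_a=-1}b_a(\lambda)<\eta$;
- $\Delta(\lambda)$ has the sign of $\lambda$.

None of these conditions involves the relief link.

*Cheapest paths.* We need two observations.

(A) A path joining a pair $k\in R$, other than its line, must leave some line by a link of cost $2M-c_a^*>M$. So whenever the line costs less than $M$, it is the only cheapest path.

(B) A through path that enters a line at one segment and leaves it after a later segment is never cheapest. Entering at the later segment also costs $M$ and omits links of positive cost. So a cheapest through path is either the bypass, or a positive detour or the relief link followed by a negative detour.

*Two equilibria.* Let $\lambda\in\{0,\lambda_1\}$. Send $T_k(u(\lambda))$ along the line of each $k$. Send through flow $b_a(\lambda)$ along each detour, $\Delta(\lambda)\ge0$ along the relief link, and $\eta-\sum_{\chi_a=-1}b_a(\lambda)$ along the bypass. By (4.9) the through flow is conserved at $o_1$, so it decomposes into path flows of total $\eta$.

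Segment $a$ now carries $F_a(\lambda)$. The line of $k$ costs $u_k(\lambda)<M$. Every positive detour costs $3M+\lambda$, and every negative detour costs $3M-\lambda$. The relief link is used only when $\lambda=\lambda_1$, and it then costs $3M+\lambda$. By (A) and (B), both flows are equilibria.

Their O-D costs differ. Their trips differ too, because $\Delta(\lambda_1)>0$ and each $\chi_aF_a(\lambda)$ is increasing, so that (4.9) gives $w\cdot T(u(\lambda_1))>w\cdot t^*$.

*Isolation.* Let $F^*$ be the link flow of the equilibrium with $\lambda=0$. Consider any equilibrium whose link flow $F$ is sufficiently close to $F^*$. Every line costs less than $M$, so by (A) each pair in $R$ uses only its line. The relief link costs more than the extra positive segment, so it is unused. The bypass and the first link of each detour still carry flow. By (B), every detour therefore lies on a used path.

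It follows that all positive detours have a common cost $3M+\lambda$, where $|\lambda|<\lambda_1$ by closeness. Comparison with the bypass shows that all negative detours cost $3M-\lambda$. Thus each segment costs $c_a^*+\chi_a\lambda$. Hence $F_a=F_a(\lambda)$ on every segment, $u=u(\lambda)$, and the through flow on segment $a$ is $b_a(\lambda)$. Conservation at $o_1$ gives $\Delta(\lambda)=0$. So $\lambda=0$ and $F=F^*$. $\square$

**PROOF OF THEOREM 3.1:** By Proposition 4.2 and Theorem 4.4, (a) implies (b) and (c). Under (b), the feasible points with $Z=0$ form a convex set, and (4.6) maps this set continuously onto the equilibria. So (b) implies (d). If (a) fails, Theorem 3.2 shows that both (c) and (d) fail. $\square$

## 5. SPECIAL AND LIMITING CASES

### 5.1 THE ORIGINAL STEM MODEL

When $\sigma=0$ no powers are taken, and the proofs of Propositions 4.1-4.3 and Theorem 4.4 do not use the signs of the costs. Theorem 4.4 then also holds for real-valued, continuous, nondecreasing link costs, with $\Omega=\mathbb R^R$.

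Consider (2.3) with any $\theta>0$, $\alpha>0$ and $E_i>0$. Put
$$\Gamma_i(L)=E_iL+\tfrac\alpha2\max\{0,L\}^2,\qquad W(u)=\frac1\theta\sum_i\Gamma_i(L_i(u)).$$
Each $L_i$ is convex, and each $\Gamma_i$ is convex, increasing and differentiable. So $W$ is convex and differentiable, and $\nabla W=-T$. Hence $(D_0)$ holds. By the Fenchel-Young inequality, $\Phi(s,z)=W(z)+W^*(-s)$ is a demand term, where $W^*$ is the convex conjugate.

To compute $W^*(-t)$, put $V_{ij}=A_j-\theta u_{ij}$ and $G_i=\sum_jt_{ij}$. For $t\ge0$ and fixed $L_i$, the supremum of $\sum_jt_{ij}V_{ij}$ is $G_iL_i+\sum_jt_{ij}\ln(t_{ij}/G_i)$. Maximizing next over $L_i$ gives
$$W^*(-t)=\frac1\theta\sum_i\Big[\sum_{j\in D_i}t_{ij}\Big(\ln\frac{t_{ij}}{G_i}-A_j\Big)+\frac{(G_i-E_i)^2}{2\alpha}\Big]$$
when $t\ge0$ and all $G_i\ge E_i$. Otherwise $W^*(-t)=+\infty$. With $G_i=\alpha S_i+E_i$, this is the demand part $J(S)+\psi(t)$ of the objective of Safwat and Magnanti, plus the constant $\sum_iE_i/\theta$.

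With this demand term, ECP(0) splits into independent problems in $(h,x,s)$ and in $(y,z)$. The first is their ECP. An equilibrium exists, since $T$ is bounded on $\{u\ge u^0\}$. So a point solves the first problem exactly when it extends to a zero of $Z$. Theorem 4.4 thus yields their equivalence, existence and uniqueness conclusions, without the hypothesis $\alpha\le E_i$.

### 5.2 GENERAL DETERRENCE AND TRIP GENERATION FUNCTIONS

Now consider the general model (2.2). For $u\in\Omega_{ij}$ and $\rho\ge0$, define
$$\xi=\sqrt{f_{ij}'(u)+\sigma/u},\qquad \zeta=\sqrt{\rho f_{ij}'(u)+\sigma/u},\qquad \Lambda_{ij}(u,\rho)=\big[\,|\xi-\zeta|,\ \xi+\zeta\,\big].$$

**THEOREM 5.1.** *The demand function (2.2) satisfies $(D_\sigma)$ for every choice of the constants $A_j$ if and only if*
$$\Lambda_{ij}(u,\rho)\cap\Lambda_{il}(u',\rho)\ne\emptyset \tag{5.1}$$
*for every origin $i$, every value $\rho$ of $g_i'/g_i$ at a point where $g_i$ is differentiable, all distinct $j,l\in D_i$, and all $u\in\Omega_{ij}$ and $u'\in\Omega_{il}$.*

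**PROOF:** The demands of different origins depend on disjoint sets of variables, and each is differentiable almost everywhere. So we may treat one origin at a time and drop the index $i$. Since $\sum_jT_j=g(L)$ and $\partial L/\partial u_j\neq0$, the demand is differentiable at $u$ exactly when $g$ is differentiable at $L(u)$.

At such a point let $\rho=g'(L)/g(L)$, $d_j=f_j'(u_j)$ and $\pi_j=T_j/g(L)$. Let $\langle\cdot\rangle$ denote the average with weights $\pi_j$. The derivative of $\ln T_j$ in the direction $w$ is $(1-\rho)\langle dw\rangle-d_jw_j$. Since $\xi_j^2-\zeta_j^2=(1-\rho)d_j$, inequality (2.1) becomes
$$\langle\xi^2w^2\rangle-\langle w\rangle\,\langle(\xi^2-\zeta^2)w\rangle\ \ge\ 0. \tag{5.2}$$

For $r\ge0$ define the quadratic form
$$Q_j(t,\tau)=\xi_j^2t^2-(r^2+\xi_j^2-\zeta_j^2)\,t\tau+r^2\tau^2 .$$
For every $r$, the left side of (5.2) equals $\sum_j\pi_jQ_j(w_j,\langle w\rangle)$. The discriminant of $Q_j$ is
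$$\big(r^2-(\xi_j+\zeta_j)^2\big)\big(r^2-(\xi_j-\zeta_j)^2\big).$$
So $Q_j$ is nonnegative exactly when $r\in\Lambda_j(u_j,\rho)$.

Suppose that (5.1) holds. Finitely many intervals that intersect in pairs have a common point $r$. With this $r$ every $Q_j$ is nonnegative, and (5.2) follows.

Conversely, suppose that (5.1) fails for $\rho=g'(L)/g(L)$ and two destinations, numbered $1$ and $2$. We may assume that some $r>0$ lies strictly below $\Lambda_1(u_1,\rho)$ and strictly above $\Lambda_2(u_2,\rho)$. For $j=1,2$, the polynomial $Q_j(\cdot,1)$ is negative at its minimizer
$$w_j=1+\frac{r^2-\xi_j^2-\zeta_j^2}{2\xi_j^2}.$$
From $r<|\xi_1-\zeta_1|$ and $r>\xi_2+\zeta_2$ we obtain $w_1<1<w_2$. Choose weights $\pi$ supported on $\{1,2\}$ with $\langle w\rangle=1$. The left side of (5.2) is then negative.

For the other destinations set $w_j=0$ and choose any $u_j\in\Omega_j$. The left side of (5.2) remains negative after a small perturbation that makes all weights positive. The constants $A_j=L+\ln\pi_j+f_j(u_j)$ produce these weights and this value of $L$. For them, $(D_\sigma)$ fails. $\square$

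**COROLLARY 5.2.** *Consider an origin with at least two destinations and with $g(L)=E\exp(\rho L)$, where $E>0$ and $0\le\rho<1$. The case $\rho=0$ is fixed trip generation. In each of the following cases, the demand of this origin satisfies $(D_\sigma)$ for all constants $A_j$ if and only if the stated condition holds.*

*(i) Unequal cost coefficients. Let $\sigma=0$ and $f_j(u)=\theta_ju$ with $\theta_j>0$. The condition is*
$$\frac{\max_j\theta_j}{\min_j\theta_j}\le\Big(\frac{1+\sqrt\rho}{1-\sqrt\rho}\Big)^2 .$$

*(ii) Power deterrence. Let $f_j(u)=\gamma\ln u$ and $\Omega_j=(\underline u,\kappa\underline u)$, with $\gamma,\underline u>0$ and $\kappa>1$. The condition is*
$$\sqrt\kappa\le\frac{\sqrt{\gamma+\sigma}+\sqrt{\rho\gamma+\sigma}}{\sqrt{\gamma+\sigma}-\sqrt{\rho\gamma+\sigma}} .$$

*(iii) Power-exponential deterrence. Let $\sigma>0$, $\rho=0$, $f_j(u)=\theta u+\gamma\ln u$ with $\theta,\gamma>0$, and $\Omega_j=(\underline u,\infty)$. The condition is*
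$$\underline u\ge\frac{\gamma^2}{4\theta\sigma}.$$

*(iv) Arbitrary deterrence. Let $\sigma=\rho=0$. The condition is that all $f_j$ are affine with a common slope.*

**PROOF:** In (i) the intervals are $\sqrt{\theta_j}\,[1-\sqrt\rho,\ 1+\sqrt\rho]$. In (ii) they are $u^{-1/2}$ times the interval with endpoints $\sqrt{\gamma+\sigma}\pm\sqrt{\rho\gamma+\sigma}$. In (iv) they are the single points $\sqrt{f_j'(u)}$. These three cases follow directly from (5.1).

In (iii), a number $r\ge0$ lies in $\Lambda(u,0)$ exactly when $(f'(u)-r^2)^2\le4r^2\sigma/u$. So $\sqrt\theta\in\Lambda(u,0)$ exactly when $u\ge\gamma^2/(4\theta\sigma)$, which proves sufficiency. As $u'\to\infty$, both endpoints of $\Lambda(u',0)$ tend to $\sqrt\theta$. Hence (5.1) forces every closed interval $\Lambda(u,0)$ to contain $\sqrt\theta$, which proves necessity. $\square$

The conditions for $\rho=0$ are also exact for the trip generation function (2.3) with $0<\alpha\le E_i$. In that case $g_i'/g_i$ takes the value $0$ and never exceeds $1$, and $\Lambda(u,\rho)\supseteq\Lambda(u,0)$ for $0\le\rho\le1$. By (iv), the exponential deterrence of STEM is then the only one that works for all constants $A_j$ and all nondecreasing link costs. With BPR costs there is more freedom, as the following example shows.

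**EXAMPLE.** Keep the trip generation (2.3) with $0<\alpha\le E_i$, and use the deterrence function $u^{-1}e^{-0.1u}$. Take any network with quartic BPR costs whose free-flow O-D costs exceed $10$. By (iii) and Theorem 4.4, an equilibrium exists, its link flows are unique, and the equilibria are the optimal solutions of ECP(1/4). This holds for any number of zones and any constants $A_j$. The box $(10,\infty)^R$ on which $(D_{1/4})$ is guaranteed cannot be enlarged by lowering the number $10$, provided some origin has two destinations.

For such an origin, this demand is neither symmetric nor monotone. To see this, take distinct costs so large that $L<0$, and hence $\rho=0$. The $d_j$ are distinct, and $\partial T_j/\partial u_l=E\pi_j\pi_ld_l$ for $j\ne l$, so the Jacobian is asymmetric. For $\sigma=0$ and $w_j=1-\varepsilon d_j$, the left side of (5.2) is
$$-\varepsilon\big(\langle d^2\rangle-\langle d\rangle^2\big)+O(\varepsilon^2),$$
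which is negative for small $\varepsilon>0$.

### 5.3 ONE ORIGIN WITHOUT THROUGH TRAFFIC

The additional pair in Theorem 3.2 cannot be omitted in general. The next proposition covers many demand functions that violate $(D_\sigma)$. Its proof is a substitution argument of a familiar kind; compare Bhattacharya and Makiranta [2026].

**PROPOSITION 5.3.** *Suppose that there is one origin and no through traffic, that link costs lie in $\mathcal C_0$, and that demand has the form (2.2) with $g(L)\exp(-L)$ nonincreasing. Then all equilibria have the same O-D costs.*

**PROOF:** Delete the nodes that cannot be reached from the origin. For two equilibria, let $\delta_v$ and $\delta_v'$ be the least costs from the origin to node $v$. Let $U=\{v:\delta_v'>\delta_v\}$, and suppose that $U$ contains a destination.

If a link $a=(v,v')$ enters $U$ and $F_a>0$, then
$$c_a'\ge\delta'_{v'}-\delta'_v>\delta_{v'}-\delta_v=c_a ,$$
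so $F_a'>F_a$. At least one such link exists. Similarly, if $a$ leaves $U$ and $F_a'>0$, then $F_a'<F_a$. Hence strictly more trips end in $U$ in the second equilibrium.

On the other hand, the number of trips ending in $U$ is
$$g\big(\ln(Y+\bar Y)\big)\,\frac{Y}{Y+\bar Y},$$
where $Y$ and $\bar Y$ are the sums of $\exp(A_j-f_j(u_j))$ over the destinations inside and outside $U$. This expression is nondecreasing in $Y$ and nonincreasing in $\bar Y$. In the second equilibrium $Y$ is smaller and $\bar Y$ is no smaller, which is a contradiction. So $u'\le u$, and by symmetry $u'=u$. $\square$

## 6. SUMMARY AND CONCLUSIONS

For positive, locally Lipschitz demand on a box, condition $(D_\sigma)$ is necessary and sufficient for the combined model to be equivalent to the convex program ECP($\sigma$) on all networks with link costs in $\mathcal C_\sigma$ and fixed through traffic. It is also necessary and sufficient for uniqueness of equilibrium costs on those networks. Symmetry plays no role. Monotonicity is the exact requirement when link costs may be arbitrarily steep, and it can be relaxed by a precise amount when their growth is bounded. The theorem of Safwat and Magnanti is a symmetric instance of the case $\sigma=0$.

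Our results concern formulation and uniqueness, and we make no claim about running times. For asymmetric demand the term (3.1) is a supremum, and it would be useful to find demand terms in closed form for the models of Corollary 5.2. We have also not treated nonseparable link costs or stochastic route choice.
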